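# One-Against-Some Under Weak Learning: A Square-Root Tradeoff Between Stored and Evaluated Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-class prediction when every reweighting of the data without a majority class admits a linear split with information gain $\gamma$. Fix $s\ge1$ with $\gamma s$ small, and let $K$ grow. We show that with $K^s$ stored weight vectors, $K^{1-\Theta(\sqrt{\gamma s})}$ inner products and candidate labels per example are sufficient for high recall, and necessary in the worst case. The lower bound uses a high-dimensional example and allows unlimited computation. On that example, a single tree needs $K^{1-O(\gamma s)}$.

## 1 Introduction

How much prediction time can weak learning save when memory is limited? One-against-all (OAA) stores $K$ weight vectors and evaluates all of them. The Recall Tree of Daumé, Karampatziakis, Langford and Mineiro [1] first routes an example to a list of candidates and scores only those. Its goals include accuracy, logarithmic time, and space close to that of OAA.

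The boosting theorem of [1] does not deliver these goals together. If each split gains $\gamma$, then $t$ splits are shown to remove about $\gamma\ln t$ of the label entropy. With $t=K^s$, this corresponds to $K^{1-\Theta(\gamma s)}$ remaining classes, and removing all of the entropy takes $K^{\Theta(1/\gamma)}$ routers. One might hope to do much better by merging nodes, sharing routers, growing forests, or searching with real-valued scores.

We determine what all such methods can achieve together, up to the constant in the exponent saved. Space is the number of stored vectors. Time is the number of inner products plus the number of candidates. For fixed $\gamma$ and $s\ge1$, and large $K$, we prove the following.

- **An algorithm.** If $\gamma s\le1$, a cascade of trees reaches any fixed recall below 1 in space $K^s$ and time $K^{1-\sqrt{\gamma s}/100}$ (Theorem 1). It works in the population limit and calls the weak learner on reweighted data.
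- **A lower bound for every predictor.** If $40\sqrt{\gamma s}<1$, there is a weakly learnable problem, solved exactly by linear OAA, on which space $K^s$ and time $K^{1-40\sqrt{\gamma s}}$ give vanishing recall (Theorem 2).
- **A stronger lower bound for one tree.** On the same problem, a single tree with $K^s$ linear routers needs time $K^{1-53\gamma s}$ (Theorem 3).

So for small $\gamma$, the saving over OAA in linear space can be raised from $K^{\Theta(\gamma)}$ to $K^{\Theta(\sqrt\gamma)}$, and no further. For logarithmic time, the $K^{\Theta(1/\gamma)}$ routers in the analysis of [1] are unavoidable in the worst case.

### 1.1 Prior Work

The closest result is the boosting theorem of [1]. It builds on the analysis of tree growing as boosting [2, 3] and on the LOMTree [4, 5]. The multiclass results in this line are upper bounds on the size of one tree. With two classes, merging nodes gives exponentially smaller predictors [6]. A remark in [1] explains why that argument does not extend to many classes, but gives no lower bound. Theorem 2 gives one that does not depend on how a predictor is organized or trained.

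Lower bounds in boosting usually count calls to the weak learner, or the resources these calls need [7, 8, 9]. They do not trade stored hypotheses against those evaluated on one example. Comparisons of trees and output codes with other multiclass representations [10], and limits on classification by $O(\log K)$ hyperplanes in a Gaussian model [11], concern different assumptions.

A square root also appears in the near neighbor tradeoff of Andoni, Laarhoven, Razenshteyn and Waingarten [12], whose lower bounds hold for hashing-like structures and for one or two cell probes. From that line of work we borrow the noisy random code, and the idea of repeating a filter that rarely succeeds. Here the filters must be built from an arbitrary weak learner. The accounting for our cascade resembles greedy min-sum set cover [13]. Lemma 8 combines isolation by random weights [14] with the maximal volume principle [15].

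## 2 The Recall Cascade Algorithm

This section fixes the model and describes the algorithm. Guarantees follow in Section 3. Entropies are in nats.

A problem is a distribution $D$ on $\mathbb R^n\times[K]$. A *predictor with space $S$ and time $T$* stores vectors $w_1,\dots,w_S$. Given $x$, it adaptively requests exact values $\langle w_i,x\rangle$ and then outputs a list of classes. On every input, the number of requests plus the length of the list is at most $T$. Randomness, side tables and all other measurable computation are free. The *recall* is the probability that the list contains the label.

An ordinary classifier outputs a list of length one. The model includes the Recall Tree with its path features, as well as forests, output codes, beam search, and branching programs with shared routers.

A *router* is a linear threshold function $h$. Its *gain* under a distribution $\mu$ is the mutual information $I_\mu(h(X);Y)$. A *reweighting* of $D$ is a distribution with a density with respect to $D$.

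**Definition.** $D$ is *$\gamma$-weakly learnable* if every reweighting in which all classes have probability at most $1/2$ admits a router with gain at least $\gamma$.

This is the assumption of [1], with an exemption for distributions that have a majority class. Some exemption is needed, because gain cannot exceed label entropy. Our hard example needs only a much smaller one.

For $1\le s\le1/\gamma$, set
$$\alpha=\frac2{\sqrt{\gamma s}},\qquad \Delta=\Big\lfloor \frac s2\log_2K\Big\rfloor,\qquad \Gamma=1+\frac1{32s},\qquad \Lambda=(\Gamma^\Delta/8)^{1/\alpha}.$$

We first grow one tree for a reweighting $\mu$. Each node $v$ has a list $L_v$ and a weight $\omega_v$, with weight 1 at the root. An example *arrives* at $v$ if it is routed through $v$ and its label is not listed at a proper ancestor.

**Choosing candidates.** Define the load of class $y$ and the list at $v$ by
$$\ell_v(y)=\frac{K\,\mu(\text{arrives at }v,\ Y=y)}{\omega_v},\qquad L_v=\{y:\ell_v(y)\ge\Lambda\}.$$
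Arriving examples with labels outside $L_v$ *remain* at $v$.

**Stopping.** Let $\Phi_v=\frac1K\sum_{y\notin L_v}\ell_v(y)^\alpha$. The node is a leaf if its depth is $\Delta$ or if $\Phi_v<1/8$.

**Choosing a split.** Otherwise, reweight the remaining examples class by class, giving each $y\notin L_v$ probability proportional to $\ell_v(y)^\alpha$. Call this distribution $\nu$. Split by the set $A$ that Lemma 4 provides for $\nu$. Let $\beta$ be the $\mu$-fraction of remaining examples that lie in $A$, clipped to $[1/\Delta,1-1/\Delta]$. The children for $A$ and its complement get weights $\beta\omega_v$ and $(1-\beta)\omega_v$.

**Forming the cascade.** Grow the first tree on $D$. Grow each later tree on $D$ conditioned on the examples missed by all earlier trees. Stop when the missed mass is at most $\epsilon/2$.

**Predicting.** Concatenate the lists met by $x$, tree by tree and from root to leaf. Keep the first $\lceil8K/(\epsilon\Lambda)\rceil$ entries.

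## 3 Theoretical Results

Throughout, $\gamma$, $s$ and $\epsilon$ are fixed, and $K$ is sufficiently large in terms of them.

### 3.1 What the Cascade Achieves

**Theorem 1.** Let $1\le s\le1/\gamma$ and $0<\epsilon<1$. On every $\gamma$-weakly learnable problem, the Recall Cascade has recall at least $1-\epsilon$, space at most $K^{0.6s}$, and time at most $K^{1-\sqrt{\gamma s}/100}$.

The proof is in Appendix A. It does not use linearity of the routers.

If a linear OAA classifier has error $\epsilon_0$, then scoring only the candidates gives error at most $\epsilon_0+\epsilon$. For $s=1$, the whole classifier stores at most $K+K^{0.6}$ vectors.

The square root comes from the objective. A split lowers Shannon entropy by $\gamma$, but multiplies the $\alpha$-th moment of the loads by $1+\Omega(\alpha^2\gamma)$. A large moment certifies only that a small fraction of examples are recalled cheaply, so the cascade repeats the process on the rest.

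### 3.2 What No Predictor Achieves

**Theorem 2.** Let $s\ge1$ and $40\sqrt{\gamma s}<1$. There is a problem with equally likely classes, in dimension $n\le K^{1/\gamma+3}$, such that:

1. A linear OAA classifier has zero error.
2. Every reweighting in which all classes have probability at most $1-\gamma$ admits a router $\mathbf 1[x_i>0]$ with gain at least $\gamma$.
3. Every predictor with space $K^s$ and time $K^{1-40\sqrt{\gamma s}}$ has recall at most $K^{-\sqrt{\gamma s}}$.

The proof is in Appendix B. An example carries a noisy codeword that is too short to identify its class. Whenever the bits of this word fail to be weak learners on a distribution with no heavy class, the word often lies in a particular small halfspace. We add routers that are informative only inside that halfspace. They restore weak learning, but any $K^s$ of them are almost always silent under $D$. Finally, random feature scales prevent linear combinations from helping.

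This also determines the order of the space exponent for logarithmic time.

**Corollary.** For $\gamma\le1/6400$, constant recall in time $\sqrt K$ requires space greater than $K^{1/(6400\gamma)}$ on some $\gamma$-weakly learnable problem. On every such problem, recall $1-\epsilon$ is possible in time $O(\gamma^{-1}\log K\log(2/\epsilon))$ and space $O(K^{2/\gamma}\log(2/\epsilon))$.

*Proof.* For the first claim, take $s=1/(6400\gamma)$ in Theorem 2.

The second is the entropy argument of [1]. Split each node that has no majority class, down to depth $\lceil2\ln K/\gamma\rceil$. The total gain is at most $\ln K$, so the expected depth is at most $\ln K/\gamma$. At least half of the mass therefore stops at a node with a majority class. Listing that class gives recall at least $1/4$. Repeat $O(\log(2/\epsilon))$ times on the missed examples. ∎

### 3.3 One Tree Is Not Enough

Could a better splitting rule give a single tree the square root? On our example it cannot.

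**Theorem 3.** On the problem of Theorem 2, consider a binary tree with at most $K^s$ internal nodes, each holding a linear router, and a candidate list at each leaf. If depth plus list length is at most $K^{1-53\gamma s}$ at every leaf, then the recall is $o(1)$.

The proof is in Appendix C. For sufficiently small $\gamma s$, the cascade is thus polynomially faster on this problem than every Recall Tree with $K^s$ routers and constant recall.

## 4 Conclusion

Under information-gain weak learning with $\gamma s$ small, the best worst-case speedup from $K^s$ stored vectors is $K^{\Theta(\sqrt{\gamma s})}$. Logarithmic time in linear space therefore needs a further assumption.

The constants $1/100$ and $40$ are not optimized, and the exact constant remains open. We have not given an online or finite-sample version of the cascade. The hard example has high dimension and very uneven feature scales. Our space measure also charges for every linear function that a predictor can evaluate, even one with a short description. Assumptions on dimension or conditioning may allow better tradeoffs.

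## References

1. H. Daumé III, N. Karampatziakis, J. Langford, P. Mineiro. Logarithmic time one-against-some. arXiv:1606.04988.
2. M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. STOC 1996.
3. E. Takimoto, A. Maruoka. Top-down decision tree learning as information based boosting. *Theoretical Computer Science*, 2003.
4. A. Choromanska, J. Langford. Logarithmic time online multiclass prediction. arXiv:1406.1822.
5. A. Choromanska, K. Choromanski, M. Bojarski. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223.
6. Y. Mansour, D. McAllester. Boosting using branching programs. COLT 2000.
7. I. Mukherjee, R. Schapire. A theory of multiclass boosting. *JMLR*, 2013.
8. N. Brukhim, E. Hazan, S. Moran, I. Mukherjee, R. Schapire. Multiclass boosting and the cost of weak learning. NeurIPS 2021.
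9. N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. arXiv:2001.11704.
10. A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. arXiv:1205.6432.
11. I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334.
12. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
13. U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
14. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
15. S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.

## A Proof of Theorem 1

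A weak router may be very unbalanced. We first combine a constant number of routers into a split whose class-conditional probabilities have large variance.

**Lemma 4.** Let $D$ be $\gamma$-weakly learnable, and let $\nu$ be a reweighting whose class marginal $\pi$ has $\max_y\pi(y)\le1/4$. Write $V(A)=\operatorname{Var}_{y\sim\pi}\nu(A\mid y)$. Some set $A$ of inputs, determined by at most $4/\gamma^2+1$ routers, has $V(A)\ge\gamma/32$.

*Proof.* Let $R_0$ be the whole input space. While $\nu(R_j)\ge1/2$, the distribution $\nu(\cdot\mid R_j)$ has no class above $1/2$, so it admits a router with gain at least $\gamma$. This router cuts $R_j$ into a lighter part $B_j$ and a part $R_{j+1}$ with $\nu(R_{j+1})\ge1/4$.

The binary entropy of $t$ is at most $2\sqrt t$, so $\nu(B_j)\ge\gamma^2/8$. Hence the process uses at most $4/\gamma^2+1$ routers. It ends with $\sum_j\nu(B_j)>1/2$.

Let $\pi_A$ be the class marginal given $A$. The gain at step $j$ is the weighted average of $\mathrm{KL}(\pi_A\|\pi_{R_j})$ over $A\in\{B_j,R_{j+1}\}$. Replacing $\pi_{R_j}$ by $\pi$ can only increase this average. Also,
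$$\mathrm{KL}(\pi_A\|\pi)\le\chi^2(\pi_A\|\pi)=V(A)/\nu(A)^2.$$
Therefore
$$\frac\gamma2\le\gamma\,\nu(R_j)\le\frac{V(B_j)}{\nu(B_j)}+4V(R_{j+1}).$$

If some $V(R_{j+1})\ge\gamma/16$, we are done. Otherwise $V(B_j)\ge\gamma\nu(B_j)/4$ for every $j$, so $\sum_jV(B_j)\ge\gamma/8$. Form $A$ by including each of the disjoint sets $B_j$ independently with probability $1/2$. Expanding the square gives
$$\mathbb E\,V(A)=\tfrac14V\Big(\bigcup_jB_j\Big)+\tfrac14\sum_jV(B_j)\ge\gamma/32.\qquad∎$$

Since $1/(33s)\le\ln\Gamma\le1/(32s)$, for large $K$ we have
$$K^{0.021}\le\Lambda^\alpha\le K^{0.023}.\tag{1}$$
At a node that the algorithm splits, each class has $\nu$-probability at most $\Lambda^\alpha/(K\Phi_v)\le8K^{-0.977}\le1/4$. So Lemma 4 applies there.

Define the *cost* of an example in a tree as the total length of the lists at the nodes where it arrives.

**Lemma 5.** The tree grown for any reweighting $\mu$ has recall $p\ge K^{-0.03}$ and expected cost at most $4Kp/\Lambda$, both under $\mu$.

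*Proof.* The mass first recalled at $v$ is
$$p_v=\frac{\omega_v}K\sum_{y\in L_v}\ell_v(y)\ge\frac{\omega_v\Lambda|L_v|}K,$$
and $p=\sum_vp_v$.

*Cost.* After clipping, each branch fraction is at least $1-1/\Delta$ times its true value. Hence
$$\mu(\text{arrives at }v)\le(1-1/\Delta)^{-\Delta}\omega_v\le4\omega_v.$$
The expected cost is at most $\sum_v4\omega_v|L_v|\le4Kp/\Lambda$.

*Recall.* Consider a split at $v$, and put $t_y=\nu(A\mid y)$. A remaining class has loads $\ell_v(y)t_y/\beta$ and $\ell_v(y)(1-t_y)/(1-\beta)$ at the two children. Summing over the children $c$,
$$\sum_c\frac{\omega_c}K\sum_y\ell_c(y)^\alpha=\omega_v\Phi_v\,\mathbb E_{y\sim\nu}\,\varphi(t_y),\qquad \varphi(t)=\frac{t^\alpha}{\beta^{\alpha-1}}+\frac{(1-t)^\alpha}{(1-\beta)^{\alpha-1}}.$$

We have $\varphi(\beta)=1$ and $\varphi'(\beta)=0$. One of $t/\beta$ and $(1-t)/(1-\beta)$ is at least 1, and $\alpha\ge2$. So $\varphi''\ge\alpha(\alpha-1)\ge\alpha^2/2$ on $[0,1]$. By Lemma 4,
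$$\mathbb E\,\varphi(t_y)\ge1+\frac{\alpha^2}4\,\mathbb E(t_y-\beta)^2\ge1+\frac{\alpha^2\gamma}{128}=\Gamma.$$

All loads at a child $c$ are at most $\Delta\Lambda$. The classes in $L_c$ therefore contribute at most $(\Delta\Lambda)^{\alpha-1}p_c$ to the sum over children, and
$$\Gamma\omega_v\Phi_v\le\sum_c\big(\omega_c\Phi_c+(\Delta\Lambda)^{\alpha-1}p_c\big).$$
Iterating from the root gives
$$\Phi_{\rm root}\le\sum_{\text{leaves }v}\omega_v\Gamma^{-\mathrm{depth}(v)}\Phi_v+(\Delta\Lambda)^{\alpha-1}p\le\frac18+(\Delta\Lambda)^{\alpha-1}p.$$
The last step holds because the leaf weights sum to 1, and each leaf either has $\Phi_v<1/8$, or has depth $\Delta$ and $\Phi_v\le\Lambda^\alpha=\Gamma^\Delta/8$.

If $p_{\rm root}\ge1/(2\alpha)$, the claim is immediate. Otherwise Jensen's inequality gives $\Phi_{\rm root}\ge(1-p_{\rm root})^\alpha\ge1/2$. Then $p\ge\frac38(\Delta\Lambda)^{-\alpha}\ge K^{-0.03}$, by (1) and $\Delta^\alpha=K^{o(1)}$. ∎

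*Proof of Theorem 1.* By Lemma 5, the cascade has at most $\lceil K^{0.03}\ln(2/\epsilon)\rceil$ trees. Let $U_i$ be the set of examples missed before tree $i$, and let $p^{(i)}$ be that tree's recall on $D(\cdot\mid U_i)$.

Charge an example its cost in every tree $i$ for which it belongs to $U_i$. The expected charge is at most
$$\frac{4K}\Lambda\sum_iD(U_i)\,p^{(i)}\le\frac{4K}\Lambda.$$
If the label appears in the concatenated list, its first position is at most the charge. By Markov's inequality, truncation loses recall at most $\epsilon/2$. The recall is thus at least $1-\epsilon$.

Each split uses a constant number of routers. The space is $K^{0.03+o(1)}2^\Delta\le K^{0.6s}$. By (1), $\Lambda\ge K^{0.0105\sqrt{\gamma s}}$, so the time is
$$K^{0.03+o(1)}+\lceil8K/(\epsilon\Lambda)\rceil\le K^{1-\sqrt{\gamma s}/100}.\qquad∎$$

## B Proof of Theorem 2

Set
$$a=\sqrt{\gamma s}<\tfrac1{40},\qquad\theta=6\sqrt\gamma,\qquad r=\lfloor1/\gamma\rfloor,\qquad d=\big\lceil2\sqrt{s/\gamma}\,\ln K\big\rceil.$$
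Then $\gamma<1/1600$, $\theta<0.15$, and $d\le\frac r2\ln K$.

### B.1 A Short Noisy Code

**Lemma 6.** There are $c_1,\dots,c_K\in\{\pm1\}^d$ such that for every $r$-element set $M\subseteq[K]$, the mean $v_M=\frac1r\sum_{y\in M}c_y$ satisfies $\|v_M\|_2^2\le5\ln K$.

*Proof.* Choose the words independently and uniformly. If $Z$ is a sum of $r$ random signs divided by $\sqrt r$, and $G$ is a standard Gaussian, then
$$\mathbb Ee^{Z^2/4}=\mathbb Ee^{GZ/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
So $\mathbb Ee^{r\|v_M\|^2/4}\le2^{d/2}$. By Markov's inequality and a union bound, the failure probability is at most $K^r2^{d/2}K^{-5r/4}<1$. ∎

Let
$$\Omega=\{(u,y)\in\{\pm1\}^d\times[K]:\langle u,c_y\rangle\ge\theta d\},$$
and draw $(u,y)$ uniformly from $\Omega$. The classes are equally likely. Each pair has probability $2^{-d}/(qK)$, where $q$ is the probability that $d$ random signs sum to at least $\theta d$. The standard binomial tail asymptotics give
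$$q=e^{-(\kappa+o(1))d},\qquad\kappa=\frac{(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)}2\le0.51\,\theta^2.\tag{2}$$
Since $\theta^2d=(72a+o(1))\ln K$, we get $q\ge K^{-37a}\ge1/K$.

Call gate $M$ *open* if $\langle u,v_M\rangle\ge\theta d/2$. For $u$ uniform on the cube, Hoeffding's inequality and Lemma 6 bound the probability of this by $\exp(-\theta^2d^2/(40\ln K))\le K^{-3.6s}$. Under our distribution, any fixed family of at most $K^s$ gates therefore satisfies
$$\Pr[\text{some gate in the family is open}]\le K^{s-3.6s}/q\le K^{-1.6}.\tag{3}$$

Define a vector $\sigma(u,y)\in\{\pm1\}^n$ with three kinds of coordinates, called tests.

- A *code test* for each $j\le d$ equals $u_j$.
- A *class test* for each $k\in[K]$ is positive exactly when $y=k$.
- A *gated test* for each gate $M$ and each interval $B\subseteq[K]$ is positive exactly when $M$ is open and $y\in B$.

There are $n\le d+K+K^{r+2}\le K^{1/\gamma+3}$ tests.

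### B.2 Weak Learning Holds

**Lemma 7.** If a distribution $\mu$ on $\Omega$ has class marginal $\pi$ with $\max_y\pi(y)\le1-\gamma$, then some test has gain at least $\gamma$.

*Proof.* If some $\pi(k)\ge\gamma$, the gain of its class test is the binary entropy of $\pi(k)$. This is at least $\gamma\ln(1/\gamma)\ge\gamma$.

So assume $\pi(y)<\gamma\le1/r$ for all $y$. Let $\bar u=\mathbb E_\mu u$, and let $M$ consist of $r$ classes with the largest values of $\langle\bar u,c_y\rangle$. Since no class has weight above $1/r$,
$$\langle\bar u,\mathbb E_\mu c_Y\rangle\le\langle\bar u,v_M\rangle.$$

*Case 1: $\mu(M\text{ open})\ge5\gamma$.* Divide $[K]$ into a median class of $\pi$ and the intervals on either side of it. Each part has $\pi$-mass at most $1/2$. For one part $B$, the gated test $(M,B)$ is positive with probability at least $5\gamma/3$. Given a positive answer, the label lies in $B$, so its law has divergence at least $\ln2$ from $\pi$. The gain is at least $\frac53\gamma\ln2>\gamma$.

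*Case 2: $\mu(M\text{ open})<5\gamma$.* Since $\langle u,v_M\rangle\le d$ always,
$$\langle\bar u,v_M\rangle\le\theta d/2+5\gamma d\le3\theta d/4.$$
Hence
$$\sum_{j=1}^d\operatorname{Cov}_\mu(u_j,c_{Y,j})=\mathbb E_\mu\langle u,c_Y\rangle-\langle\bar u,\mathbb E_\mu c_Y\rangle\ge\theta d/4.$$
Some covariance is at least $\theta/4$. It is at most the $\ell_1$ distance between the law of $(u_j,Y)$ and the product of its marginals. Pinsker's inequality gives $I_\mu(u_j;Y)\ge\theta^2/32>\gamma$. ∎

### B.3 Linear Combinations Do Not Help

The features are
$$x_i=\sigma_i\,e^{g_i}\,\xi_i,$$
where $\sigma=\sigma(u,y)$, each $g_i$ is uniform on $[0,N]$, and each $\xi_i$ is uniform on $[1,2]$. All the $g_i$ and $\xi_i$ are independent of each other and of $(u,y)$. We choose $N$ below. This defines $D$.

The sign of $x_i$ is test $i$, so Lemma 7 proves part 2 of the theorem. Scoring each class by the coordinate of its class test proves part 1. The next lemma says that $k$ linear measurements reveal essentially only $k$ signs.

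**Lemma 8.** For every $n$ and $\eta>0$ there is an $N$ with the following property. For every matrix $W$ with $n$ columns, with probability at least $1-\eta$ over $g$, there is a set $J\subseteq[n]$ of size $\operatorname{rank}W$ such that any two sign vectors agreeing on $J$ induce laws of $Wx$, given $g$, within total variation distance $\eta$.

*Proof.* Delete dependent rows, leaving $k=\operatorname{rank}W$ rows. The case $k=0$ is trivial. Choose $\tau>0$ with $4n^2e^{-\tau}\le\eta$, and then $N$ with $4^n\cdot2\tau/N\le\eta$.

Put $\widetilde W=W\operatorname{diag}(e^{g_i})$. For a set $J$ of $k$ columns with nonzero minor,
$$\ln|\det\widetilde W_J|=\ln|\det W_J|+\sum_{i\in J}g_i.$$
For two distinct sets, the difference of these quantities has density at most $1/N$. So with probability at least $1-\eta$, one minor $J$ exceeds all the others in absolute value by a factor of at least $e^\tau$.

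By Cramer's rule, every entry of $\widetilde W_J^{-1}\widetilde W_{J^c}$ then has absolute value at most $e^{-\tau}$. Hence, for fixed $g$ and $\sigma$,
$$\widetilde W_J^{-1}Wx=(\sigma_i\xi_i)_{i\in J}+z,\qquad\|z\|_1\le2n^2e^{-\tau}\le\eta/2,\tag{4}$$
where $z$ is independent of $(\xi_i)_{i\in J}$.

The first term is uniform on a unit cube determined by $\sigma_J$. Translating it by $z$ changes its law by at most $\|z\|_1$ in total variation. The triangle inequality finishes the proof. ∎

### B.4 Bounding the Recall

Let $S=\lfloor K^s\rfloor$ and $\eta=2^{-S}K^{-2}$, and take $N$ from Lemma 8. Consider a predictor with space $S$ and time $T\le K^{1-40a}$. By averaging, we may fix its random bits.

For $Q\subseteq[S]$, let $W_Q$ have rows $w_i$ for $i\in Q$. Except with probability $K^{-2}$, the conclusion of Lemma 8 holds for every $W_Q$. Fix such a $g$, and call the resulting sets $J(Q)$. They do not depend on $(u,y)$.

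*Removing the gated tests.* Let $\sigma^1(u,y)$ be $\sigma(u,y)$ with all gated tests set to $-1$. The tests in $J([S])$ involve at most $S$ gates. By (3), $\sigma$ and $\sigma^1$ agree on $J([S])$ except with probability $K^{-1.6}$. The output is a function of $W_{[S]}x$, so using $\sigma^1$ changes the recall by at most $K^{-1.6}+\eta$.

*Removing the class tests.* Fix $u$. Let $\sigma^0(u)$ have code tests $u$ and all other tests $-1$. Write $\Pr_0$ and $\Pr_y$ for probabilities over $\xi$ when the signs are $\sigma^0(u)$ and $\sigma^1(u,y)$, respectively. Let $\widehat Q$ be the set of requested indices and $L$ the output list. Let $C(Q)$ be the set of classes whose class tests lie in $J(Q)$, so $|C(Q)|\le|Q|$.

For fixed $Q$, the event $\{\widehat Q=Q,\ y\notin L\}$ is determined by $W_Qx$. Indeed, one can simulate the predictor and reject if it asks for an index outside $Q$. If $y\notin C(Q)$, the two sign vectors agree on $J(Q)$, so the two probabilities of this event differ by at most $\eta$. Summing over all such $Q$ and taking complements,
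$$\Pr\nolimits_y[y\in L]\le\Pr\nolimits_0[y\in L\cup C(\widehat Q)]+K^{-2}.$$

The law $\Pr_0$ does not depend on $y$, and $|L\cup C(\widehat Q)|\le T$. So the first term on the right sums to at most $T$ over $y$. Each pair $(u,y)$ has probability at most $2^{-d}/(qK)$, so this term contributes at most $T/(qK)\le K^{-3a}$ to the recall.

In total, the recall is at most $K^{-3a}+K^{-1.6}+3K^{-2}\le K^{-a}$. ∎

## C Proof of Theorem 3

Put $T=K^{1-53\gamma s}$.

*Reduction to a tree on $u$.* Apply (4) to the weight vector of each nonconstant router. The router compares $\sigma_j\xi_j+z$ with a threshold, where $j$ and the threshold depend only on $g$, and $|z|\le\eta/2$. Dropping $z$ changes its answer with probability at most $\eta$. Doing this for all routers, and allowing for exceptional $g$, changes the recall by at most $2S\eta=o(1)$.

Now fix $g$ and $\xi$. Each router becomes a function of one test. By (3), setting all gated tests to $-1$ costs $o(1)$ in recall. At each class test, keep only the branch for a negative answer, and add the tested class to the lists below it. This does not lower the recall. Remove constant and repeated queries.

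What remains is a decision tree on $u$ with at most $2K^s$ leaves $v$. Their lists satisfy $|L_v|\le T$, and their depths $k_v$ satisfy $\sum_v2^{-k_v}=1$.

*Passing to independent noise.* Let $P_y$ be the law in which the bits of $u$ independently agree with $c_y$ with probability $(1+\theta)/2$. For $(u,y)\in\Omega$, we have $P_y(u)\ge2^{-d}e^{\kappa d}$. By (2),
$$D(u\mid y)=2^{-d}/q\le K^{o(1)}P_y(u).$$

*The recall bound.* Let $\rho=(1+\theta^2)/2$ and $\lambda=\log_2(1+\theta^2)\le52\gamma$, so that $\rho=2^{-(1-\lambda)}$. Under $P_y$, the squares of the two branch probabilities at any node sum to $\rho$. Hence $\sum_vP_y(v)^2\rho^{-k_v}=1$ for every $y$. By Cauchy–Schwarz and then the concavity of $t^{1-\lambda}$,
$$\frac1K\sum_v\sum_{y\in L_v}P_y(v)\le\Big(\frac TK\sum_v(2^{-k_v})^{1-\lambda}\Big)^{1/2}\le\Big(\frac TK(2K^s)^\lambda\Big)^{1/2}\le\sqrt2\,K^{-\gamma s/2}.$$
The recall under $D$ is therefore at most $K^{-\gamma s/2+o(1)}+o(1)=o(1)$. ∎
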